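\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\LVaR}{\mathrm{LVaR}}

\title{Characterization of Safe Quantile Boxes for Chance Constraints\\ with Independent Marginals using Bernoulli Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simple way to approximate a chance constraint is to replace each uncertain parameter by an interval whose endpoints are weighted averages of its quantiles. We ask which weights make the resulting box safe for all independent parameters. For risk levels $\epsilon\le 1/10$ we give a complete answer in every dimension: the weights are safe for all marginal distributions if and only if they are safe for Bernoulli distributions, and this reduces to the dual feasibility condition of bin covering. That condition is no longer sufficient when $\epsilon>1/2$. For all $\epsilon\le 1-1/e$ we also find the best bound that safe weights can give when the distribution functions have log-concave upper tails. Among weights that do not depend on the dimension, the best choice for these distributions is a logarithmically weighted variant of the Conditional Value at Risk (CVaR), which is strictly smaller than CVaR. For discrete distributions, other safe weights can halve the margin of CVaR over the Value at Risk. The results apply to Bayesian distributionally robust chance constraints and to a portfolio problem with arbitrary costs and success probabilities.
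\end{abstract}

\section{Introduction}

Robust optimization can enforce a chance constraint $\PP(g(\tilde{\pmb\xi},\pmb x)\le0)\ge1-\epsilon$ through the deterministic constraint
\begin{equation}\label{eq:ro}
g(\pmb\xi,\pmb x)\le0,\qquad\forall\pmb\xi\in\Xi .
\end{equation}
For $g$ concave in $\pmb\xi\in\mathbb R^d$, Bertsimas, Gupta and Kallus \cite{BGK} showed that this works whenever the support function of the compact convex set $\Xi$ dominates the Value at Risk (VaR) of $\pmb v^T\tilde{\pmb\xi}$ in every direction $\pmb v$. Chen, Ma and Ji \cite{CMJ} applied this principle to Bayesian distributionally robust chance constraints (BDRCC). They bound VaR by a linear function $\pmb v^T\pmb B$ and let the parameters of the distribution range over a credible set. In their constructions for continuous distributions, $B_i$ is computed from the $i$th marginal alone. For $\pmb v\ge0$, two of their choices are
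\begin{equation}\label{eq:two}
B_i=\VaR_{1-(1-\epsilon)^{1/d}}(\tilde\xi_i)\quad\text{(independence)},\qquad
B_i=\CVaR_\epsilon(\tilde\xi_i)\quad\text{(any dependence)}.
\end{equation}

The first choice uses more information, but it can be the worse one. For standard exponential marginals and $\epsilon=0.1$ it exceeds the second already at $d=3$, and it diverges as $d$ grows. Both choices are weighted averages of marginal quantiles, that is, distortion risk measures. This leads to our question: \emph{which distortion risk measures $\rho_1,\dots,\rho_d$ satisfy}
\begin{equation}\label{eq:safe}
\VaR_\epsilon(X_1+\dots+X_d)\le\rho_1(X_1)+\dots+\rho_d(X_d)
\end{equation}
\emph{for all independent $X_1,\dots,X_d$, and which of them are best?}

Under arbitrary dependence, inequalities of the form \eqref{eq:safe} are well studied. CVaR is asymptotically sharp in high dimension \cite{PR}, and the convolution bounds of Blanchet, Lam, Liu and Wang \cite{BLLW} are sharp for monotone densities. The first choice in \eqref{eq:two} is a standard copula bound \cite{EHJ}, which needs only positive orthant dependence. Bernstein approximations \cite{NS} do exploit independence, but they use moment generating functions and produce sets that couple the coordinates. We restrict attention to boxes, for which a monotone constraint has to be checked at a single scenario.

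The closest results on independent sums are recent. Feige's conjecture was proved in \cite{Fu,NW} using a theorem of Vlassis and Thomas \cite{VT}. Ling \cite{Ling} proved Samuels' conjecture, and Han and Nie \cite{HN} refined it. These results give the largest tail probability compatible with given means. They readily yield one family of solutions to \eqref{eq:safe}, as we show in Theorem~\ref{thm:window}. For other solutions the means do not suffice: the threshold in \eqref{eq:safe} can be about half of what the means alone would justify.

Our main result, Theorem~\ref{thm:main}, finds all solutions for $\epsilon\le1/10$. Write $h_i(p)$ for the value of $\rho_i$ at a Bernoulli variable with mean $p$. Then \eqref{eq:safe} holds for all independent random variables if and only if
\[
\sum_{i=1}^dh_i(p_i)\ge1\qquad\text{whenever}\qquad\prod_{i=1}^d(1-p_i)<1-\epsilon .
\]
There is no loss in the risk level, and the range of $\epsilon$ does not depend on $d$ or on the $\rho_i$. The proof is an induction that removes a bottom layer from all summands at once. Theorems~\ref{thm:opt} and~\ref{thm:free} then identify the best solutions for log-concave tails, over a wider range of $\epsilon$.

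Throughout, bold letters denote vectors and $x_+=\max\{x,0\}$. A random variable $X$ has distribution function $F_X$ and quantile function $q_X(u)=\inf\{x:F_X(x)\ge u\}$. For $0<\epsilon<1$ we write $\VaR_\epsilon(X)=q_X(1-\epsilon)$ and $\CVaR_\epsilon(X)=\epsilon^{-1}\int_{1-\epsilon}^1q_X(u)\,du$. Since probabilities multiply under independence, we use the logarithmic quantities
\[
L=-\ln(1-\epsilon),\qquad\Lambda_X(x)=-\ln F_X(x).
\]
Note that $q_X(e^{-t})>x$ if and only if $t<\Lambda_X(x)$.

Section 2 collects definitions and two known inequalities. Section 3 constructs the uncertainty set. Section 4 proves the central estimate for discrete distributions, and Section 5 treats general distributions. Two applications follow in Section 6, and Section 7 concludes.

\section{Prerequisites}

The statements about uncertainty sets use the independent model of \cite{CMJ}.

\begin{assumption}\label{as:ind}
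For every $\pmb\theta\in\Theta_1\times\dots\times\Theta_d$, the components of $\tilde{\pmb\xi}$ are independent under $\PP_{\pmb\theta}$, and $\tilde\xi_i$ has distribution $\PP_{\pmb\theta_i}$. The sets $\Theta_i$ are nonempty.
\end{assumption}

\begin{assumption}\label{as:conc}
For each $\pmb x$, the function $g(\cdot,\pmb x):\mathbb R^d\to\mathbb R$ is concave.
\end{assumption}

\subsection{Distortions and Safe Rules}

A \emph{distortion} is a nondecreasing function $G:[0,\infty]\to[0,1]$ with $G(0)=0$ and $G(\infty)=1$. No continuity is assumed. It defines
\[
\rho_G(X)=\int_0^\infty G(\Lambda_X(x))\,dx-\int_{-\infty}^0\bigl(1-G(\Lambda_X(x))\bigr)\,dx .
\]
These are the usual distortion risk measures \cite{Wang}, written in the variable $t=-\ln(1-p)$. They are monotone, positively homogeneous and translation equivariant. The step function $G(t)=\mathbf 1\{t>a\}$ gives the quantile $q_X(e^{-a})$, and mixtures of steps give weighted averages of quantiles.

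\begin{definition}
A \emph{rule} is a tuple $(G_1,\dots,G_d)$ of distortions. It is \emph{safe} at level $\epsilon$ if \eqref{eq:safe} holds with $\rho_i=\rho_{G_i}$ for all independent $X_i$ such that each $\rho_{G_i}(X_i)$ is finite. A distortion $G$ is \emph{dimension-free} if $(G,\dots,G)$ is safe for every $d$.
\end{definition}

We call $X$ \emph{simple} if it is nonnegative, takes finitely many values, and $\PP(X=0)>0$. For $X\ge0$ with $\PP(X=0)>0$, and any nondecreasing $G:[0,\infty)\to[0,\infty)$ with $G(0)=0$, put
\[
I_G(X)=\int_0^\infty G(\Lambda_X(x))\,dx .
\]
Suppose $X$ is simple with values $0=x_0<\dots<x_k$, and $\phi$ is nondecreasing with $\phi(0)=0$. Then $I_G(\phi(X))=\sum_{r=1}^k(\phi(x_r)-\phi(x_{r-1}))G(\Lambda_X(x_{r-1}))$. If $x-\phi(x)$ is also nondecreasing, it follows that
\begin{equation}\label{eq:add}
I_G(X)=I_G(\phi(X))+I_G(X-\phi(X)).
\end{equation}

\subsection{Two Known Inequalities}

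The first inequality is a Poisson form of the results in \cite{Fu,Ling}. We include a short proof. It uses Ling's choice of a coordinate by conditional covariance \cite{Ling} and the deletion estimate of Han and Nie \cite{HN}.

\begin{lemma}\label{lem:markov}
Let $X_1,\dots,X_d\ge0$ be independent with $\PP(X_i=0)>0$, and put $S=\sum_iX_i$ and $A=\sum_i\int_0^\infty\Lambda_{X_i}(x)\,dx$. If $s>0$ and $s\ge A$, then $\PP(S\le s)\ge e^{-A/s}$. If moreover the $X_i$ are simple, then $\PP(S<s)\ge e^{-A/s}$.
\end{lemma}

\begin{proof}
The first assertion follows from the second by approximation from below. So let the $X_i$ be simple and scale to $s=1$. A simple $X$ with values $0=x_0<x_1<\cdots$ has the law of $\max_r x_rB_r$, where the $B_r$ are independent Bernoulli variables with $-\ln\PP(B_r=0)=\Lambda_X(x_{r-1})-\Lambda_X(x_r)$. Replacing maxima by sums, it suffices to treat
\[
S=\sum_{k=1}^nw_kB_k,\qquad w_k,t_k>0,\qquad\PP(B_k=0)=e^{-t_k},\qquad A=\sum_kw_kt_k .
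\]
Put $h=-\ln\PP(S<1)$ and $\mu=\EE[S\mid S<1]$. We prove $h(1-\mu)\le A-\mu$ by induction on $n$. For $A\le1$ this gives $h\le A$, as required. The case $n=0$ is trivial.

Since $\sum_kw_k\operatorname{Cov}(S,B_k\mid S<1)=\operatorname{Var}(S\mid S<1)\ge0$, one of these covariances is nonnegative. Fix such a $k$, and let $h',\mu'$ be the quantities for $S'=S-w_kB_k$. The covariance equals $\PP(B_k=0\mid S<1)(\mu-\mu')$, so $\mu'\le\mu$. Write $p=1-e^{-t_k}$ and $\PP(S<1)=(1-\sigma)\PP(S'<1)$, where $0\le\sigma\le p$. Taking expectations in
\[
(1-S')_+-(1-S)_+\le w_kB_k\mathbf 1\{S'<1\}
\]
gives $\sigma(1-\mu)\le w_kp-(\mu-\mu')$. By convexity, $h-h'=-\ln(1-\sigma)\le\sigma t_k/p$. As $t_k\ge p$, we obtain $(h-h')(1-\mu)\le w_kt_k-(\mu-\mu')$. Now add $h'(1-\mu)\le h'(1-\mu')\le A-w_kt_k-\mu'$.
\end{proof}

The second result is used only in Section 5.3.

\begin{lemma}[\cite{BLLW}, Theorem 2(ii) and Proposition 3, at level $0$]\label{lem:bllw}
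Consider $d$ distributions, each with a nonincreasing density on its support, which is a bounded interval. There are random variables $T_1,\dots,T_d$ with these distributions such that, almost surely,
\[
\sum_iT_i\ \ge\ \inf\Bigl\{\sum_{i=1}^d\frac1{\beta_0}\int_{\beta_i}^{\beta_i+\beta_0}q_{T_i}(1-v)\,dv:\ \beta_0>0,\ \beta_i\ge0,\ \sum_{i=0}^d\beta_i=1\Bigr\}.
\]
\end{lemma}

\section{Construction of the box uncertainty set}

We begin with the restriction that Bernoulli variables place on a rule.

\begin{lemma}\label{lem:nec}
Let $0<\epsilon<1$. If a rule satisfies \eqref{eq:safe} for all independent Bernoulli variables, then it satisfies the \emph{covering condition}
\begin{equation}\label{eq:cover}
\sum_{i=1}^dG_i(t_i)\ge1\qquad\text{for all }\pmb t\in[0,\infty)^d\text{ with }\sum_{i=1}^dt_i>L .
\end{equation}
\end{lemma}

\begin{proof}
Take $\PP(X_i=0)=e^{-t_i}$. Then $\rho_{G_i}(X_i)=G_i(t_i)$ and $\PP(\sum_iX_i=0)<1-\epsilon$, so $\VaR_\epsilon(\sum_iX_i)\ge1$.
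\end{proof}

Condition \eqref{eq:cover} says that items which overfill a bin of size $L$ have total price at least one. It forces $G_i=1$ on $(L,\infty]$. Since $\Lambda_X(x)>L$ for $x<\VaR_\epsilon(X)$, it gives
\begin{equation}\label{eq:margin}
\rho_{G_i}(X)=\VaR_\epsilon(X)+I_{G_i}\bigl((X-\VaR_\epsilon(X))_+\bigr)\ \ge\ \VaR_\epsilon(X).
\end{equation}

To handle directions $\pmb v$ of both signs, we associate with a rule the two-sided box
\begin{equation}\label{eq:box}
\Xi=\prod_{i=1}^d[l_i,u_i],\qquad
u_i=\sup_{\pmb\theta_i\in\Theta_i}\rho_{G_i}^{\PP_{\pmb\theta_i}}(\tilde\xi_i),\qquad
l_i=-\sup_{\pmb\theta_i\in\Theta_i}\rho_{G_i}^{\PP_{\pmb\theta_i}}(-\tilde\xi_i).
\end{equation}

\begin{theorem}\label{thm:box}
Let $\epsilon<1/2$, let the rule be safe, and let the endpoints in \eqref{eq:box} be finite. Under Assumptions~\ref{as:ind} and~\ref{as:conc}, the constraint \eqref{eq:ro} implies the BDRCC
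\begin{equation}\label{eq:bdrcc}
\inf_{\pmb\theta\in\Theta_1\times\dots\times\Theta_d}\PP_{\pmb\theta}\bigl(g(\tilde{\pmb\xi},\pmb x)\le0\bigr)\ge1-\epsilon .
\end{equation}
\end{theorem}

\begin{proof}
This is the separation argument of \cite{BGK,CMJ}. Fix $\pmb\theta$. By \eqref{eq:margin}, the events $\{\tilde\xi_i\le u_i\}$ and $\{\tilde\xi_i\ge l_i\}$ each have probability above $1/2$, so $\Xi\ne\emptyset$. Safety and homogeneity give
\[
\VaR_\epsilon(\pmb v^T\tilde{\pmb\xi})\le\sum_i\rho_{G_i}(v_i\tilde\xi_i)\le\sum_i\max\{v_il_i,v_iu_i\}=\max_{\pmb\zeta\in\Xi}\pmb v^T\pmb\zeta .
\]
The set $\{\pmb\xi:g(\pmb\xi,\pmb x)>0\}$ is open, convex and disjoint from $\Xi$. Hence it lies in a half-space $\{\pmb\xi:\pmb v^T\pmb\xi>\max_{\pmb\zeta\in\Xi}\pmb v^T\pmb\zeta\}$, whose probability is at most $\epsilon$.
\end{proof}

As in \cite{CMJ}, if $\prod_i\Theta_i$ has posterior probability at least $1-\alpha$, then \eqref{eq:bdrcc} gives the true chance constraint with posterior probability at least $1-\alpha$. It remains to decide which rules are safe.

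\section{Safe rules with discrete distributions}

The induction below changes both the risk level and the normalization of the $G_i$. In this section, therefore, $L\ge0$ and $\kappa\in\mathbb R$ are parameters, and $G_i:[0,\infty)\to[0,\infty)$ are nondecreasing functions with $G_i(0)=0$ such that
\begin{equation}\label{eq:kappa}
\sum_iG_i(t_i)\ge\kappa\qquad\text{whenever }\sum_it_i>L .
\end{equation}
We first record an estimate that loses a factor of two. It uses the classical device of arranging summands in opposite order; see, for example, \cite{CY}.

\begin{lemma}\label{lem:crude}
Assume \eqref{eq:kappa} with $L>0$, and let $\ell>0$. Let $Y_i$ be simple, with $Y_i\le\ell$ and $\Lambda_{Y_i}(0)\le L$. If $\sum_i\int_0^\ell\Lambda_{Y_i}(y)\,dy\ge2L\ell$, then $\sum_iI_{G_i}(Y_i)\ge\kappa\ell$.
\end{lemma}

\begin{proof}
Let $T_i$ have the law of $\Lambda_{Y_i}(\ell V)$, with $V$ uniform on $(0,1)$. Then $0\le T_i\le L$. Couple the $T_i$ one at a time, making each oppositely ordered to the sum of its predecessors. The oscillation (maximum minus minimum) of the sum of a nondecreasing and a nonincreasing function is at most the larger of their oscillations. Thus $\sum_iT_i$ takes finitely many values, has oscillation at most $L$, and has mean at least $2L$. It is either constant or has maximum above $2L$, and in both cases its minimum exceeds $L$. By \eqref{eq:kappa}, $\sum_iG_i(T_i)\ge\kappa$. Take expectations.
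\end{proof}

The next theorem is the exact statement. Its proof removes a bottom layer from every summand and lowers the threshold by the amount that Lemma~\ref{lem:crude} credits to this layer. If the probability of reaching the threshold does not fall, induction applies. If it falls for every layer tried, we get a system of inequalities that contradicts a bound on the mean.

\begin{theorem}\label{thm:discrete}
Assume \eqref{eq:kappa} with $0\le L\le\ln(10/9)$. Let $X_1,\dots,X_d$ be independent and simple, with sum $S$, and let $s>0$. If $\PP(S<s)<e^{-L}$, then
\[
\sum_{i=1}^dI_{G_i}(X_i)\ge\kappa s .
\]
\end{theorem}

\begin{proof}
We use induction on the number $n$ of pairs $(i,x)$ with $x>0$ and $\PP(X_i=x)>0$, simultaneously for all $L,\kappa,s$ and $G_i$. For $n=0$ the hypothesis cannot hold. Let $n\ge1$ and write $\Lambda_i=\Lambda_{X_i}$.

\medskip\noindent\emph{Step 1. The conclusion holds for every instance with at most $n$ pairs in which some value is at least $s$.}
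Say the largest value $x^*$ of $X_1$ is at least $s$, and put $a=-\ln\PP(X_1<x^*)$. Then $\Lambda_1\ge a$ on $[0,x^*)$. If $a>L$, then $I_{G_1}(X_1)\ge sG_1(a)\ge\kappa s$.

If $a\le L$, replace $X_1$ by a variable $\hat X_1$ with the law of $X_1$ given $X_1<x^*$, and replace $G_1$ by $\hat G_1(t)=G_1(a+t)-G_1(a)$. Then \eqref{eq:kappa} holds with $L-a$ and $\kappa-G_1(a)$. The new sum satisfies $\PP(\hat S<s)=e^a\PP(S<s)<e^{-(L-a)}$. Since $\Lambda_{\hat X_1}=\Lambda_1-a$ on $[0,x^*)$, the induction hypothesis gives
\[
\sum_iI_{G_i}(X_i)=x^*G_1(a)+I_{\hat G_1}(\hat X_1)+\sum_{i\ge2}I_{G_i}(X_i)\ge sG_1(a)+(\kappa-G_1(a))s=\kappa s.
\]

\medskip\noindent\emph{Step 2. Reductions.}
Scale to $s=1$ and suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
\sum_iI_{G_i}(X_i)<\kappa .
\end{equation}
Then $\kappa>0$, and by Step 1 all values are below $1$.

Suppose $\Lambda_i(0)>L$ for some $i$, and let $y$ be the smallest positive value of $X_i$. Replacing $X_i$ by $(X_i-y)_+$ removes one pair. By \eqref{eq:add}, it lowers $I_{G_i}$ by $yG_i(\Lambda_i(0))\ge\kappa y$. The new sum is at least $1-y$ whenever $S\ge1$, so the induction hypothesis with threshold $1-y$ contradicts \eqref{eq:contra}. Hence $\Lambda_i(0)\le L$ for all $i$. In particular $L>0$.

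Put $m(\delta)=\sum_i\int_0^\delta\Lambda_i(x)\,dx$ and $M=\EE S$. Lemma~\ref{lem:crude} with $\ell=1$, together with $1-F\le-\ln F$, gives
\begin{equation}\label{eq:mean}
0<M\le m(1)<2L .
\end{equation}

\medskip\noindent\emph{Step 3. Classification of the values.}
Put
\[
\lambda=2\ln(10/9)=0.21072\ldots\ge2L,\qquad z_j=e^{-(j+1)\lambda}=0.81^{\,j+1}\quad(j\ge1).
\]
For $0<x<1$, let $J(x)$ be the least integer $j\ge1$ such that
\begin{equation}\label{eq:light}
m(\delta)<(j+1)\lambda\delta\qquad\text{for }\delta=(1-x)/j .
\end{equation}
It exists because $m(\delta)\le dL\delta$. We claim that
\begin{equation}\label{eq:small}
\PP(S<1-x)\ge z_{J(x)} .
\end{equation}
Take $j=J(x)$, $\delta=(1-x)/j$ and $h=\sum_i\Lambda_i(\delta)$. The event that all $X_i\le\delta$ has probability $e^{-h}$. Given this event, the $X_i$ are independent and simple, and the quantity $A$ of Lemma~\ref{lem:markov} equals $m(\delta)-\delta h$. This is at most $(j+1)\lambda\delta\le j\delta$. Therefore
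\[
\PP(S<j\delta)\ge e^{-h-A/(j\delta)}\ge e^{-h-A/\delta}=e^{-m(\delta)/\delta}\ge z_j ,
\]
which is \eqref{eq:small}.

Define
\[
\nu_k=\sum_i\ \sum_{x:J(x)=k}x\,\PP(X_i=x),\qquad C_j=\sum_{1\le k\le j}\nu_k,\qquad U_j=\sum_{k>j}z_k\nu_k .
\]
Only finitely many $\nu_k$ are nonzero, and their sum is $M$. For $j\ge0$, let $\mathcal H_j$ be the set of positive values $x$ of the $X_i$ with $J(x)>j$. Independence, \eqref{eq:small} and $S-X_i\le S$ give
\begin{equation}\label{eq:U}
\EE\Bigl[\mathbf 1\{S<1\}\sum_iX_i\mathbf 1\{X_i\in\mathcal H_j\}\Bigr]
=\sum_i\sum_{x\in\mathcal H_j}x\,\PP(X_i=x)\,\PP(S-X_i<1-x)\ \ge\ U_j .
\end{equation}

\medskip\noindent\emph{Step 4. Removal of a layer.}
We show that
\begin{equation}\label{eq:key}
U_j\le z_jb_jC_j\quad(j\ge1),\qquad\text{where}\quad
b_1=\frac{1-z_1}{z_1},\quad b_j=\frac{((j+1)\lambda)^j}{j!\,(1-\lambda)^2}\ \ (j\ge2).
\end{equation}
We may assume $\mathcal H_j\ne\emptyset$. Let $x_*$ be its smallest element, and put $\delta=(1-x_*)/j$ and $\ell=(j+1)\delta$. As $J(x_*)>j$, inequality \eqref{eq:light} fails, so $\tau=\lambda\ell/m(\delta)$ lies in $(0,1]$. Set
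\[
Y_i=\tau\min\{X_i,\delta\},\qquad X_i'=X_i-Y_i,\qquad\Phi=\sum_iY_i,\qquad S'=S-\Phi .
\]
Then $Y_i\le\delta$, $\Lambda_{Y_i}(0)\le L$, and
\begin{equation}\label{eq:area}
\sum_i\int_0^\infty\Lambda_{Y_i}(y)\,dy=\tau m(\delta)=\lambda\ell\ge2L\ell .
\end{equation}
By Lemma~\ref{lem:crude}, \eqref{eq:add} and \eqref{eq:contra}, we have $\sum_iI_{G_i}(X_i')<\kappa(1-\ell)$. In particular $\ell<1$. Moreover,
\begin{equation}\label{eq:hit}
X_i\in\mathcal H_j\quad\Longrightarrow\quad X_i'\ge x_*-\delta=1-\ell .
\end{equation}
The $X_i'$ are independent and simple, have at most $n$ pairs, and one of their values is at least $1-\ell$. Step 1 with threshold $1-\ell$ therefore forces $\PP(S'<1-\ell)\ge e^{-L}>\PP(S<1)$. Hence
\begin{equation}\label{eq:gainloss}
\PP(S<1,\ S'\ge1-\ell)\ \le\ \PP(S\ge1,\ S'<1-\ell).
\end{equation}

The random variable inside the expectation in \eqref{eq:U} is at most $1$. By \eqref{eq:hit}, it vanishes outside the event on the left of \eqref{eq:gainloss}. So the left side is at least $U_j$.

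On the event on the right, no $X_i$ lies in $\mathcal H_j$. Also $\Phi>\ell$, so $\Phi-Y_i>j\delta$ for every $i$. Since $S\ge1$ there, the indicator of this event is at most
\[
\sum_iX_i\,\mathbf 1\{X_i\notin\mathcal H_j\}\,\mathbf 1\{\Phi-Y_i>j\delta\}.
\]
The variable $\Phi-Y_i$ is independent of $X_i$ and at most $\Phi$. Taking expectations, we obtain
\[
U_j\le C_j\,\PP(\Phi\ge j\delta).
\]

It remains to show $\PP(\Phi\ge j\delta)\le z_jb_j$. For $j=1$, Lemma~\ref{lem:markov} and \eqref{eq:area} give $\PP(\Phi\ge\delta)\le1-e^{-2\lambda}=z_1b_1$. For $j\ge2$, the variable $\Phi/\delta$ is a sum of independent $[0,1]$-valued variables, and its mean is at most $r=(j+1)\lambda$ by \eqref{eq:area}. Each summand is dominated in convex order by the Bernoulli variable with the same mean, and hence by the Poisson variable with that mean. So, for $Z$ Poisson with mean $r$,
\[
\PP(\Phi\ge j\delta)\le\EE(Z-j+1)_+=e^{-r}\sum_{k\ge0}\frac{(k+1)r^{j+k}}{(j+k)!}
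\le z_j\frac{r^j}{j!}\sum_{k\ge0}(k+1)\lambda^k=z_jb_j .
\]
This proves \eqref{eq:key}.

\medskip\noindent\emph{Step 5. The contradiction.}
Put $D_j=C_j+U_j/z_j$ and $\gamma=e^\lambda-1=19/81$. From the definitions,
\[
D_1=U_0/z_1,\qquad D_{j+1}=D_j+\gamma\,U_j/z_j,\qquad D_j=M\ \text{ for large }j .
\]
Inequality \eqref{eq:key} says that $U_j/z_j\le D_jb_j/(1+b_j)$. Consequently
\[
M\le\frac{U_0}{z_1}\exp\Bigl(\gamma\sum_{j\ge1}\frac{b_j}{1+b_j}\Bigr).
\]
We have $b_1/(1+b_1)=0.3439$, and
\[
b_2<0.321,\qquad b_3<0.161,\qquad b_4<0.083,\qquad b_5<0.0433 .
\]
For $j\ge2$, $b_{j+1}/b_j=\lambda(1+\frac1{j+1})^{j+1}<e\lambda<0.573$, so $\sum_{j\ge5}b_j<0.102$. The sum in the exponent is thus below $0.344+0.243+0.139+0.077+0.102=0.905$, and
\[
U_0\ge0.6561\,e^{-0.905\cdot19/81}M>0.53\,M .
\]

On the other hand, $(1-e^{-L})/L$ decreases in $L$, so \eqref{eq:mean} gives $1-e^{-L}\ge0.1M/\lambda$. By \eqref{eq:U} with $j=0$,
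\[
U_0\le\EE[S\mathbf 1\{S<1\}]\le M-\PP(S\ge1)<M-(1-e^{-L})\le\Bigl(1-\frac{0.1}{\lambda}\Bigr)M<0.526\,M .
\]
The two bounds on $U_0$ are incompatible, so \eqref{eq:contra} is false.
\end{proof}

\section{Safe rules with general distributions}

We return to $L=-\ln(1-\epsilon)$ and to distortions with values in $[0,1]$.

\subsection{The Characterization}

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/10$ and $d\ge1$. For a rule $(G_1,\dots,G_d)$, the following are equivalent.
\begin{enumerate}
\item[(a)] The rule is safe at level $\epsilon$.
\item[(b)] Under Assumptions~\ref{as:ind} and~\ref{as:conc}, the constraint \eqref{eq:ro} with the box \eqref{eq:box} implies \eqref{eq:bdrcc} whenever the endpoints are finite.
\item[(c)] Inequality \eqref{eq:safe} holds for all independent Bernoulli variables.
\item[(d)] The covering condition \eqref{eq:cover} holds.
\end{enumerate}
\end{theorem}

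\begin{proof}
Theorem~\ref{thm:box} shows that (a) implies (b). To obtain (c) from (b), take singletons $\Theta_i$, Bernoulli marginals and $g(\pmb\xi,\pmb x)=\sum_i(\xi_i-u_i)$. Lemma~\ref{lem:nec} shows that (c) implies (d).

Assume (d), and let the $X_i$ be independent with $\rho_{G_i}(X_i)$ finite. Put $Y_i=(X_i-\VaR_\epsilon(X_i))_+$ and $R=\sum_iI_{G_i}(Y_i)$. By \eqref{eq:margin}, it suffices to prove $\PP(\sum_iY_i>R)\le\epsilon$. If this fails, then $\PP(\sum_iY_i>s)>\epsilon$ for some $s>R$. The simple variables $Y_i^{(k)}=\min\{k,2^{-k}\lfloor2^kY_i\rfloor\}$ increase to $Y_i$, so $\PP(\sum_iY_i^{(k)}<s)<e^{-L}$ for large $k$. Theorem~\ref{thm:discrete} with $\kappa=1$ gives $R\ge\sum_iI_{G_i}(Y_i^{(k)})\ge s$, a contradiction.
\end{proof}

In particular, for $\epsilon\le1/10$ every subadditive distortion that equals $1$ on $(L,\infty]$ is dimension-free. Functions of the kind used for cutting planes \cite{GJ} and for bin packing bounds \cite{FS} therefore yield probability inequalities. The next two examples assume $\epsilon\le1/10$.

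\begin{example}[Finitely many quantiles]\label{ex:grid}
For an integer $k\ge1$, the distortion $G(t)=\min\{1,\lceil kt/L\rceil/(k+1)\}$ is subadditive and equals $1$ for $t>L$. Hence all bounded independent variables satisfy
\[
\VaR_\epsilon\Bigl(\sum_iX_i\Bigr)\le\sum_i\frac1{k+1}\sum_{j=0}^kq_{X_i}\bigl((1-\epsilon)^{j/k}\bigr).
\]
For $k=1$ the $i$th term is the midpoint of $\VaR_\epsilon(X_i)$ and the essential supremum of $X_i$. This case also follows, for all $\epsilon\le1/2$, from the weighted Erd\H{o}s--Ko--Rado theorem (see \cite{FFFLO}). A Bernoulli variable with mean $\epsilon$ has VaR $0$ and CVaR $1$, while the midpoint rule assigns it $1/2$.
\end{example}

\begin{example}[A continuum of minimal rules]
For $0\le a\le1$, let $G_a(t)=u+a\sin(2\pi u)/(2\pi)$ with $u=\min\{t/L,1\}$. This is a continuous distortion with $G_a(t)+G_a(L-t)=1$ on $[0,L]$. For $u,v\ge0$ with $u+v\le1$,
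\[
\sin2\pi u+\sin2\pi v-\sin2\pi(u+v)=4\sin\pi u\,\sin\pi v\,\sin\pi(u+v)\ge0 .
\]
Together with symmetry and monotonicity, this shows that $G_a$ is subadditive, hence dimension-free. If $G\le G_a$ is dimension-free, then \eqref{eq:cover} with $d=2$ gives $G(t)\ge1-G_a(L-t+\eta)$ for $t\le L$ and all $\eta>0$. So $G=G_a$. Thus each $G_a$ is minimal, and there is no least dimension-free distortion.
\end{example}

\begin{remark}\label{rem:half}
The covering condition does not imply safety for any $\epsilon>1/2$. The midpoint rule satisfies \eqref{eq:cover} at every level. For three independent Bernoulli variables with mean $\epsilon$ it gives the bound $3/2$, which their sum exceeds with probability $3\epsilon^2-2\epsilon^3>\epsilon$.
\end{remark}

\subsection{Window Rules}

One family of rules is safe far beyond $\epsilon=1/10$. For $a\ge0$ and $c>0$, the distortion $\min\{1,(t-a)_+/c\}$ gives
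\[
R_{a,c}(X)=\frac1c\int_a^{a+c}q_X(e^{-t})\,dt .
\]
The following is a multiplicative counterpart of the convolution bounds of \cite{BLLW}.

\begin{theorem}\label{thm:window}
Let $0<\epsilon<1$, $a_i\ge0$, $0<c\le1$ and $c+\sum_ia_i=L$. Then all independent $X_1,\dots,X_d$ satisfy $\VaR_\epsilon(\sum_iX_i)\le\sum_iR_{a_i,c}(X_i)$.
\end{theorem}

\begin{proof}
We may assume that the right side is finite. Write $X_i=f_i(E_i)$, where $f_i(t)=q_{X_i}(e^{-t})$ and the $E_i$ are independent standard exponential variables. Condition on the event that $E_i>a_i$ for all $i$, which has probability $e^{c-L}$. The $E_i-a_i$ are then again independent standard exponential variables.

Put $Y_i=(X_i-f_i(a_i+c))_+$. Under the conditional law, $\Lambda_{Y_i}(y)$ for $y\ge0$ is the length of the interval $\{t>a_i:f_i(t)-f_i(a_i+c)>y\}$. Hence
\[
\sum_i\int_0^\infty\Lambda_{Y_i}(y)\,dy=cs,\qquad\text{where } s=\sum_i\bigl(R_{a_i,c}(X_i)-f_i(a_i+c)\bigr).
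\]
By Lemma~\ref{lem:markov}, or trivially if $s=0$, we have $\sum_iY_i\le s$ with conditional probability at least $e^{-c}$. So $\sum_iX_i\le\sum_iR_{a_i,c}(X_i)$ with probability at least $e^{-L}$.
\end{proof}

For continuous quantile functions, equal $a_i$ and $c\to0$ recover the first choice in \eqref{eq:two}. At the other end, $a_i=0$ and $c=L$ give
\[
\LVaR_\epsilon(X):=R_{0,L}(X)=\frac1{-\ln(1-\epsilon)}\int_{1-\epsilon}^1q_X(u)\,\frac{du}u .
\]

\subsection{Marginal Distributions with Log-concave Tails}

We say that $X$ has a \emph{log-concave tail} if $F_X$ is continuous and $\ln F_X$ is concave on $[\VaR_\epsilon(X),\infty)$. This is a condition on the distribution function, and it allows heavy tails. It holds for every log-concave density and for every density that is nonincreasing beyond VaR. For such marginals, no safe rule improves on the window rules.

\begin{theorem}\label{thm:opt}
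Let $0<\epsilon\le1-1/e$, and let $X_1,\dots,X_d$ have log-concave tails. Then
\[
\inf_{\text{safe rules}}\ \sum_i\rho_{G_i}(X_i)=W:=\inf\Bigl\{\sum_iR_{a_i,c}(X_i):\ a_i\ge0,\ c>0,\ c+\sum_ia_i=L\Bigr\}.
\]
\end{theorem}

\begin{proof}
Since $L\le1$, Theorem~\ref{thm:window} gives the inequality $\le$. For the converse, fix a safe rule. It satisfies \eqref{eq:cover}. Translate so that $\VaR_\epsilon(X_i)=0$. Then $\Lambda_i=\Lambda_{X_i}$ is convex on $[0,\infty)$ and decreases from $L$ to $0$. Its inverse $f_i(t)=(q_{X_i}(e^{-t}))_+$ is convex and continuous on $(0,\infty)$ and vanishes for $t\ge L$. The number $W$ is finite, and by \eqref{eq:margin} we may assume $W>0$.

We first show that
\begin{equation}\label{eq:transpose}
\sum_i\frac1y\int_{x_i}^{x_i+y}\Lambda_i(x)\,dx\ge L\qquad\text{if }x_i\ge0,\ y>0,\ y+\sum_ix_i=W .
\end{equation}
Suppose not, and put $a_i=\Lambda_i(x_i+y)$ and $c=L-\sum_ia_i$. Then $0\le\sum_i\int_{x_i}^{x_i+y}(\Lambda_i-a_i)\,dx<cy$, so $c>0$. Computing one area in two ways gives
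\[
\int_{a_i}^{a_i+c}(f_i(t)-x_i)\,dt\le\int_{a_i}^\infty(f_i(t)-x_i)_+\,dt=\int_{x_i}^{x_i+y}(\Lambda_i(x)-a_i)\,dx .
\]
Hence $\sum_iR_{a_i,c}(X_i)<\sum_ix_i+y=W$, which contradicts the definition of $W$.

Let $T_i$ have the law of $\Lambda_i(WV)$, with $V$ uniform on $(0,1)$. Then $\PP(T_i>t)=\min\{1,f_i(t)/W\}$ for $t>0$. To remove a possible atom at $0$, take $0<\eta<L$ and consider the survival functions
\[
\min\{1,\ f_i(t)/W+(1-t/\eta)_+\},\qquad t>0 .
\]
The corresponding laws have nonincreasing densities on their supports, which are intervals in $[0,L]$. They stochastically dominate the laws of the $T_i$ and converge to them as $\eta\to0$. By \eqref{eq:transpose} and Lemma~\ref{lem:bllw}, they have a coupling with sum at least $L$. A weak limit point as $\eta\to0$ is a coupling of the $T_i$ with $\sum_iT_i\ge L$.

The $T_i$ have no atoms in $(0,\infty)$. So almost surely some $T_i$ is positive and is a continuity point of $G_i$. Increasing this coordinate slightly, applying \eqref{eq:cover} and passing to the limit gives $\sum_iG_i(T_i)\ge1$. Taking expectations,
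\[
W\le\sum_i\int_0^WG_i(\Lambda_i(x))\,dx\le\sum_i\rho_{G_i}(X_i).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:free}
The distortion defining $\LVaR_\epsilon$ is dimension-free if and only if $\epsilon\le1-1/e$. In this range, $\rho_G(X)\ge\LVaR_\epsilon(X)$ for every dimension-free $G$ and every $X$ with a log-concave tail.
\end{theorem}

\begin{proof}
For $L\le1$, apply Theorem~\ref{thm:window}. For $L>1$, a Bernoulli variable with small mean $p$ has $\LVaR_\epsilon=-\ln(1-p)/L<p$. The law of large numbers then contradicts \eqref{eq:safe} for large $d$.

For the second assertion, apply Theorem~\ref{thm:opt} to $d\ge2$ copies of $X$. The function $q_X(e^{-t})$ is convex on $(0,L]$, so $\sum_iR_{a_i,c}(X)\ge dR_{\bar a,c}(X)$, where $\bar a$ is the average of the $a_i$. We have $\bar a\le L/d$ and $\bar a+c\le L$. Moving either endpoint of a window to the right cannot increase the average of a nonincreasing function. Thus $\rho_G(X)\ge R_{L/d,\,L-L/d}(X)$. Let $d\to\infty$.
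\end{proof}

\begin{remark}\label{rem:gain}
The weight $1/(Lu)$ on $(1-\epsilon,1)$ is strictly decreasing, has integral one, and is at least $1/L$. So for integrable $X$,
\[
\frac\epsilon L\,(\CVaR_\epsilon-\VaR_\epsilon)\le\LVaR_\epsilon-\VaR_\epsilon\le\CVaR_\epsilon-\VaR_\epsilon ,
\]
and the second inequality is strict unless $q_X$ is constant on $(1-\epsilon,1)$. At $\epsilon=0.1$, no dimension-free rule can therefore save more than $5.1\%$ of the margin of CVaR over VaR on a log-concave tail. For arbitrary marginals, \eqref{eq:cover} with $\lfloor L/t\rfloor+1$ equal coordinates gives $G(t)\ge t/(2L)$ on $(0,L]$. The margin is then at least half that of LVaR, and Example~\ref{ex:grid} attains this.
\end{remark}

\begin{remark}
The first choice in \eqref{eq:two} stays valid when the joint distribution function only dominates the product of its marginals. Under that assumption, no dimension-free improvement on CVaR is possible. Let $\max\{p,\epsilon\}<\epsilon'<1$ and $X_i=B_0B_i$, where the $B_i$ are independent Bernoulli variables, $B_0$ has mean $\epsilon'$, and the others have mean $p/\epsilon'$. The domination holds by Harris' inequality, and $\VaR_\epsilon(\sum_iX_i)/d\to p/\epsilon'$. So \eqref{eq:safe} for all $d$ requires $G(-\ln(1-p))\ge\min\{1,p/\epsilon\}$, that is, $\rho_G\ge\CVaR_\epsilon$.
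\end{remark}

\section{Applications}

\subsection{Portfolio Selection}

Consider $d$ independent assets. One unit of asset $i$ costs $c_i\ge0$ and pays a Bernoulli variable $B_i$ with mean $p_i\in(0,1)$. An investor with budget $K\ge0$ wants a total payoff of at least one. The simplest portfolios buy one whole unit of each asset in a subset. The best of them solves the knapsack problem
\[
\pi^*=\max\Bigl\{1-\prod_{i\in\mathcal A}(1-p_i):\ \mathcal A\subseteq\{1,\dots,d\},\ \sum_{i\in\mathcal A}c_i\le K\Bigr\}.
\]

\begin{theorem}
If $\pi^*\le1/10$, then $\PP(\sum_ix_iB_i\ge1)\le\pi^*$ for every $\pmb x\ge0$ with $\sum_ic_ix_i\le K$.
\end{theorem}

\begin{proof}
This is clear if $\sum_ic_i\le K$. Otherwise let $\kappa$ be the smallest subset cost that exceeds $K$. Put $L=-\ln(1-\pi^*)$ and $a_i=-\ln(1-p_i)$. Let $G_i$ equal $0$ at $0$, $c_i$ on $(0,a_i]$, and $c_i+\kappa$ on $(a_i,\infty)$. If $\sum_it_i>L$, then either some $t_i>a_i$, or the set $\mathcal A=\{i:t_i>0\}$ has $\sum_{\mathcal A}a_i>L$ and so costs at least $\kappa$. Thus \eqref{eq:kappa} holds. If the success probability exceeded $\pi^*$, Theorem~\ref{thm:discrete} would give $\sum_ic_ix_i=\sum_iI_{G_i}(x_iB_i)\ge\kappa>K$.
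\end{proof}

Thus fractional holdings do not help in this range, for any costs and probabilities. With equal costs and equal probabilities, this is the storage allocation problem of Leong, Dimakis and Ho \cite{LDH}. In that case the conclusion also follows from Frankl's theorem on the Erd\H{o}s matching problem \cite{Frankl}; see \cite{AFHRRS} for the link between the two problems.

\subsection{Total Service Time}

Suppose $d$ customers have independent standard exponential service times, and their total must fit into a reserved period with probability $0.9$. Table~\ref{tab} shows the time that each rule reserves per customer. The last row is a numerical evaluation of $W/d$ from Theorem~\ref{thm:opt}. The independence rule of \eqref{eq:two} is optimal for $d=2$, a proper window is better for $d=3$, and LVaR agrees with the optimum to the digits shown for $d=20$.

\begin{table}[h]
\centering
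\caption{Reserved time per customer at $\epsilon=0.1$}\label{tab}
\begin{tabular}{lccc}
\toprule
Rule & $d=2$ & $d=3$ & $d=20$\\
\midrule
Quantile at level $0.9^{1/d}$ & 2.970 & 3.366 & 5.249\\
CVaR & 3.303 & 3.303 & 3.303\\
LVaR & 3.277 & 3.277 & 3.277\\
Infimum over safe rules & 2.970 & 3.200 & 3.277\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For $\epsilon\le1/10$, a box built from weighted marginal quantiles is safe under independence exactly when its weights satisfy a bin covering condition. For log-concave tails and $\epsilon\le1-1/e$, window rules give the best bound in each dimension, and LVaR is the best dimension-free rule.

We have not determined the largest risk level up to which the covering condition is sufficient. By Theorem~\ref{thm:main} and Remark~\ref{rem:half} it lies between $1/10$ and $1/2$, and we conjecture that it equals $1/2$.

\begin{thebibliography}{99}
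\small
\bibitem{AFHRRS} N. Alon, P. Frankl, H. Huang, V. R\"odl, A. Ruci\'nski, B. Sudakov. Large matchings in uniform hypergraphs and the conjectures of Erd\H{o}s and Samuels. \emph{J. Combin. Theory Ser. A} 119, 1200--1215 (2012).
\bibitem{BGK} D. Bertsimas, V. Gupta, N. Kallus. Data-driven robust optimization. \emph{Math. Program.} 167, 235--292 (2018).
\bibitem{BLLW} J. Blanchet, H. Lam, Y. Liu, R. Wang. Convolution bounds on quantile aggregation. \emph{Oper. Res.} (2025). Numbering as in arXiv:2007.09320, version of March 2021.
\bibitem{CMJ} Z. Chen, W. Ma, B. Ji. Data-driven approximation of distributionally robust chance constraints using Bayesian credible intervals. arXiv:2306.12735 (2023).
\bibitem{CY} E. G. Coffman, M. Yannakakis. Permuting elements within columns of a matrix in order to minimize maximum row sum. \emph{Math. Oper. Res.} 9, 384--390 (1984).
\bibitem{EHJ} P. Embrechts, A. H\"oing, A. Juri. Using copulae to bound the Value-at-Risk for functions of dependent risks. \emph{Finance Stoch.} 7, 145--167 (2003).
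\bibitem{FS} S. P. Fekete, J. Schepers. New classes of fast lower bounds for bin packing problems. \emph{Math. Program.} 91, 11--31 (2001).
\bibitem{FFFLO} P. C. Fishburn, P. Frankl, D. Freed, J. C. Lagarias, A. M. Odlyzko. Probabilities for intersecting systems and random subsets of finite sets. \emph{SIAM J. Algebraic Discrete Methods} 7, 73--79 (1986).
\bibitem{Frankl} P. Frankl. Improved bounds for Erd\H{o}s' matching conjecture. \emph{J. Combin. Theory Ser. A} 120, 1068--1072 (2013).
\bibitem{Fu} W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang, Z. Zhou. Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980 (2026).
\bibitem{GJ} R. E. Gomory, E. L. Johnson. Some continuous functions related to corner polyhedra. \emph{Math. Program.} 3, 23--85 (1972).
\bibitem{HN} Y. Han, Z. Nie. A sharp refinement of Samuels' inequality via cap moves. arXiv:2608.22816 (2026).
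\bibitem{LDH} D. Leong, A. G. Dimakis, T. Ho. Distributed storage allocations. \emph{IEEE Trans. Inform. Theory} 58, 4733--4752 (2012).
\bibitem{Ling} Z. Ling. On Samuels' conjecture. arXiv:2608.18392 (2026).
\bibitem{NS} A. Nemirovski, A. Shapiro. Convex approximations of chance constrained programs. \emph{SIAM J. Optim.} 17, 969--996 (2006).
\bibitem{NW} Z. Nie, J. Wei. On Feige's conjecture. arXiv:2607.24528 (2026).
\bibitem{PR} G. Puccetti, L. R\"uschendorf. Asymptotic equivalence of conservative value-at-risk- and expected shortfall-based capital charges. \emph{J. Risk} 16(3), 3--22 (2014).
\bibitem{VT} N. Vlassis, P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415 (2026).
\bibitem{Wang} S. Wang. Premium calculation by transforming the layer premium density. \emph{ASTIN Bull.} 26, 71--92 (1996).
\end{thebibliography}

\end{document}
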